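# Counting overtakings: a short proof of monotony for linear semi-Markov chains with log-concave durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the occupancy distributions of a linear semi-Markov chain are log-concave, with no gap in their support, its state distribution increases with time in the likelihood ratio order. This known result explains why the Forward estimation follows the order of a score when observations carry no information. This note gives a self-contained proof that uses no convolution, no induction over states and no determinant identity. Two independent copies of the chain are started at different times. Given their unlabelled exit times, overtakings are independent and each has probability at most 1/2. So the copy that started first is at least as likely as the other to be ahead.

## 1. INTRODUCTION

A score follower listens to a performance and estimates which event of the score is being played. Hidden semi-Markov models suit this task because each event receives its own distribution of duration. When successive events sound alike, these distributions alone drive the estimation. One would then like the estimated position never to move backwards.

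The main result of Cuvillier [1, Proposition 4] gives a sufficient condition. On a linear chain with log-concave occupancy distributions, the state probabilities are *locally increasing*, i.e. increasing in the likelihood ratio order. This note proves that result by comparing two performers of the same score. Apart from concavity itself, the argument only needs the expansion of a finite product.

Section 2 recalls the model and the earlier proofs. Section 3 defines monotony and log-concavity, and shows why gaps in the support must be excluded. Section 4 gives the proof, first on a single state and then on the whole chain.

## 2. BACKGROUND & MOTIVATION

### Linear semi-Markov chains

Let $X_1,X_2,\dots$ be independent durations with values in $\mathbb N^*=\{1,2,\dots\}$. The probability mass function (pmf) $d_k$ of $X_k$ is the *occupancy distribution* of state $k$. It is extended by zero to $\mathbb Z$. The *linear chain* $(S_t)_{t\in\mathbb N^*}$ spends $X_1$ steps in state 1, then $X_2$ steps in state 2, and so on:

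$$S_t\le k\iff X_1+\dots+X_k\ge t. \tag{1}$$

Its state probabilities are $F_k(t)\stackrel{\rm def}{=}\mathbb P(S_t=k)$. If all states have the same observation probabilities, the posterior equals the prior. The Forward estimation at time $t$ is then a mode of $F(t)\stackrel{\rm def}{=}(F_1(t),F_2(t),\dots)$.

### Earlier proofs

The proof in [1] starts from the formula $F_k=d_1*\dots*d_{k-1}*D_k$, where $D_k$ is the survivor distribution of $d_k$. It then combines four facts:

- Log-concave distributions have an increasing hazard rate.
- An increasing hazard rate orders the first two states.
- Log-concavity is stable under convolution.
- Convolution with a log-concave distribution preserves the likelihood ratio order.

The last two are quoted from the literature.

The result also belongs to the older theory of total positivity. By (1), $F_k(t)$ is a first-passage probability of a sum of independent variables. Karlin and Proschan [2] established total positivity of such probabilities for Pólya frequency densities; see also [3]. Log-concavity is the case of order two.

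The shortest proof I know along these lines has four steps. One derives the convolution formula, compares $D_i$ with $d_i*\dots*d_{j-1}*D_j$, and proves the preservation of order by the Binet–Cauchy formula. An induction then carries the comparison through $d_{i-1},\dots,d_1$. Section 4 replaces these four steps with one factorization.

## 3. CRITERION OF MONOTONY

### Local ordering and log-concavity

**Definition 1.** The family $(F(t))_{t\in\mathbb N^*}$ is *locally increasing* if, for all times $s<t$ and all states $i<j$,

$$F_i(s)\,F_j(t)\ \ge\ F_j(s)\,F_i(t). \tag{2}$$

This says that $F_j(t)/F_i(t)$ is non-decreasing in $t$, in a form that allows zeros. It is the orientation proved and used in [1], although the ratio printed in Definition 3 there is inverted.

Finite chains need no separate treatment. A chain that stops after state $J$ can be continued with dummy states, and (2) is unaffected by a normalization of each $F(t)$. If state $J$ is absorbing, one may give it the constant duration $t$, which changes nothing up to time $t$.

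**Definition 2.** A pmf $d$ is *log-concave* if its support is an interval of integers on which $\log d$ is concave. Equivalently, its support has no gap and $d(n)^2\ge d(n-1)d(n+1)$ for all $n$.

### Failure of supports with gaps

The condition on the support is the usual one. It is implicit in [1], where log-concavity is identified with an ordering between $d$ and all its shifts.

It cannot be omitted. Let $d_1(1)=d_1(4)=1/2$, and let every later state last exactly one step. All the three-term inequalities hold. Yet $F_2(t)/F_1(t)$ falls from 1 at $t=2$ to 0 at $t=3$.

## 4. MONOTONY OF THE FORWARD ESTIMATION

### The case of a single state

Suppose two performers enter a state at times $x\le y$ and leave it at times $x'\le y'$. The next lemma, which is the standard four-point form of log-concavity, says that keeping their order is at least as likely as exchanging it.

**Lemma 1.** If $d$ is log-concave, then for all integers $x\le y$ and $x'\le y'$,

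$$d(x'-x)\,d(y'-y)\ \ge\ d(y'-x)\,d(x'-y).$$

*Proof.* Put $a=x'-y$ and $b=y'-x$. We may assume $d(a)d(b)>0$, so that $\log d$ is finite and concave on the integers of $[a,b]$. The points $x'-x$ and $y'-y$ lie in $[a,b]$ and have sum $a+b$. Hence they equal $\lambda a+(1-\lambda)b$ and $(1-\lambda)a+\lambda b$ for some $\lambda\in[0,1]$. Add the two concavity inequalities. ∎

### Extension to the whole chain

**Proposition 1.** On a linear chain, if $d_1,\dots,d_i$ are log-concave, then (2) holds for all $j>i$ and all $s<t$. In particular, if every $d_k$ is log-concave, then $(F(t))_{t\in\mathbb N^*}$ is locally increasing.

*Proof.* Let $S'$ be an independent copy of $S$, with durations $X'_k$. Start $S$ at time $-t$ and $S'$ at the later time $-s$. For $0\le k\le j$, define the exit times

$$A_k=-t+X_1+\dots+X_k,\qquad B_k=-s+X'_1+\dots+X'_k .$$

Call *record* the list $R$ of the unordered pairs $\{A_k,B_k\}$, $0\le k\le j$, with repeated entries allowed. Set $\sigma_k=+1$ if $A_k<B_k$ and $\sigma_k=-1$ if $A_k>B_k$. If $A_k=B_k$, choose $\sigma_k$ with an independent fair coin. The sign $\varepsilon_k=\sigma_{k-1}\sigma_k$ equals $-1$ when an overtaking occurs in state $k$. Since $\sigma_0=+1$, we have $\sigma_i=\varepsilon_1\cdots\varepsilon_i$.

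Let $H$ be the event $\{S_t,S'_s\}=\{i,j\}$. By (1), the number of non-negative entries in the $k$-th pair tells how many of $S_t,S'_s$ are at most $k$. So $H$ is determined by $R$. On $H$, the copy in state $j$ left state $i$ strictly before the other one, hence

$$F_i(s)F_j(t)-F_j(s)F_i(t)=\mathbb E[\sigma_i\mathbf 1_H].$$

It therefore suffices to show that $\mathbb E[\sigma_i\mathbf 1_{R=r}]\ge0$ for every possible record $r$.

Write the pairs of $r$ as $x_k\le y_k$, and let $m$ be the number of ties. The record and the signs $e\in\{\pm1\}^j$ together prescribe exactly the two sequences of exit times and the $m$ coins. Thus

$$\mathbb P(R=r,\ \varepsilon=e)=2^{-m}\prod_{k=1}^j w_k(e_k), \tag{3}$$

where

$$\begin{aligned}
w_k(+1)&=d_k(x_k-x_{k-1})\,d_k(y_k-y_{k-1}),\\
w_k(-1)&=d_k(y_k-x_{k-1})\,d_k(x_k-y_{k-1}).
\end{aligned}$$

Multiply (3) by $e_1\cdots e_i$ and sum over $e$:

$$\mathbb E[\sigma_i\mathbf 1_{R=r}]=2^{-m}\prod_{k=1}^{i}\big(w_k(+1)-w_k(-1)\big)\prod_{k=i+1}^{j}\big(w_k(+1)+w_k(-1)\big). \tag{4}$$

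The first product is non-negative by Lemma 1, and the second is a product of non-negative terms. ∎

Formula (3) says that overtakings are independent given the record. Lemma 1 gives each of the first $i$ a probability of at most 1/2. Formula (4) concludes that their number is even with probability at least 1/2.

**Corollary 1.** On a linear chain with log-concave occupancy distributions, the smallest mode of $F(t)$ is non-decreasing in $t$.

*Proof.* Suppose it equals $j$ at time $s$ and $i<j$ at time $t>s$. Then $F_i(s)<F_j(s)$, $F_j(t)\le F_i(t)$ and $F_i(t)>0$. This contradicts (2). ∎

The stability of log-concavity under convolution, which [1] takes as an input, also follows from Proposition 1. Let $g=d_1*\dots*d_n$ with log-concave factors, and let every later state last one step. Then $F_{n+u}(t)=g(t-u)$ for $u\ge1$. So (2) becomes the four-point inequality of Lemma 1 for $g$, which implies both conditions of Definition 2.

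The ingredients of the proof have precedents. Reading a determinant as a signed probability for independent particles goes back to Karlin and McGregor [4]. Conditioning two independent samples on their unordered values underlies Sheffield's cluster swapping [5, Chapter 8], reviewed by Cohen-Alloro and Peled [6, Section 2]. For random surfaces with convex potentials, the remaining signs form a ferromagnetic Ising model, from which Sheffield obtains stochastic domination and log-concavity.

The contribution here is to apply that conditioning to exit times, where the event $H$ depends only on the record. No clusters are needed, because the bond variables of an Ising model on a path are independent. The differences in (4) are the $2\times2$ minors that repeated use of the Binet–Cauchy formula would produce. Here they all come from a single expansion.

## 5. CONCLUSION & PERSPECTIVES

The monotony of linear semi-Markov chains with log-concave durations follows from the parity of a number of overtakings. The proof treats all pairs of times and states at once, including those of zero probability. To compare states $i<j$, it needs no assumption on the durations after state $i$.

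The argument is specific to two performers and does not give the higher-order results of [2]. It also concerns the order of the decoded states only. Matching their nominal durations, as the full criterion of [1] requires, still calls for a suitable choice of each $d_k$.

## REFERENCES

1. P. Cuvillier, "Time-coherency of Bayesian priors on transient semi-Markov chains for audio-to-score alignment," MaxEnt 2014, HAL hal-01080235.
2. S. Karlin and F. Proschan, "Pólya type distributions of convolutions," *Ann. Math. Statist.* **31**, 721–736 (1960).
3. S. Karlin, "Total positivity, absorption probabilities and applications," *Trans. Amer. Math. Soc.* **111**, 33–107 (1964).
4. S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.* **9**, 1141–1164 (1959).
5. S. Sheffield, *Random Surfaces*, Astérisque **304** (2005), arXiv:math/0304049.
6. O. Cohen-Alloro and R. Peled, "Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms," arXiv:1711.00259 (2017).
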